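# AN INDEX BARRIER FOR MULTISTEP DISCRETIZATIONS OF LINEAR-QUADRATIC BANG-BANG CONTROL PROBLEMS WITH HESSENBERG DAES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martens and Schneider obtained first order $L_1$-error estimates for the implicit Euler discretization of bang-bang control problems with index two differential algebraic equations. We determine how far such estimates extend in the index $k$. We consider linear-quadratic problems with time-varying Hessenberg systems whose solutions contain no derivatives of the control, discretized on uniform meshes. First, let $k\ge4$ and let a switch make the acceleration normal to the constraint jump. Then every feasible point of every linear multistep discretization of order $p$ has an $L_1$-error of at least $\gamma h^{p/(p+k-3)}$, so no such method attains order one. Next, we study the BDF methods with $p\le 6$ and consistent starting values, for convex costs and simple, separate, interior switches. For $k\le3$, states and controls converge with order one. For $k\ge4$, the control error is $(c+o(1))h^{2p/(2p+2k-7)}$, where for $k\ge5$ the state costs must vanish near both end points. We give a formula for $c$ that shows exactly when it is positive. Examples realize these orders and show that neither convexity nor the end point condition can be dropped.

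2020 *Mathematics Subject Classification.* 49M25, 65L80, 49J30, 65L06.

*Key words and phrases.* Optimal control, bang-bang control, differential-algebraic equation, multistep method, lower error bound.

## 1. Introduction

A direct method replaces an optimal control problem by a finite dimensional problem on a mesh of size $h$. If the dynamics are a differential algebraic equation (DAE) and the optimal control is bang-bang, the scheme has to cope with hidden constraints and jumps at the same time. For index two, Martens and Schneider [14] give an $L_1$-error estimate of order one for the implicit Euler discretization of nonlinear control-affine problems. They stop there because, from index three on, the Euler approximation of the algebraic state is wrong in the first step. They state that higher order schemes are then needed to reach order one. This suggests two questions:

(i) Up to which index does the first order estimate survive?

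(ii) What is the true order beyond that index, and does a formula of higher order restore order one?

We answer both questions for multistep methods and a class of linear-quadratic problems. With time as an additional state, these problems have the control-affine form of [14]. Our lower bounds therefore also limit extensions of the nonlinear theory.

For ordinary differential equations, first order estimates in the bang-bang case are well established. We refer to Veliov [16] and Alt et al [1, 3] for linear dynamics, and to Alt et al [2] and Osmolovskii and Veliov [15] for nonlinear dynamics. Martens and Gerdts treated index two DAEs with coercive costs in [12], and linear-quadratic bang-bang problems with DAEs in [13]. The papers [13, 14] are the closest to ours. We know of no published sharp error estimate for bang-bang problems of index above two.

For the simulation of smooth solutions, more is known. Gear and Petzold [8] showed that time-varying coefficients can make backward differentiation formulas (BDF) fail on general DAEs. For Hessenberg systems, convergence results are due to Lötstedt and Petzold [11] and Brenan and Engquist [6]. Keiper and Gear [10] proved that generalized BDF methods of sufficiently high order converge at indices three and four; see also [5].

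The obstruction found here is generated at the switching times, and it is present for stable methods with exact starting values. A difference formula satisfies the product rule only approximately. If the control acts tangentially to a moving constraint, the defect contains the control, and the DAE differentiates it. From index four on, the discrete differential state therefore contains a term like $h^pu^{(p+k-4)}$ that has no continuous counterpart. This has two consequences.

(i) If the coefficient of this term does not vanish in the direction of a jump, the whole discrete feasible set stays too far from the solution for order one (Theorem 3.1). This holds for every linear multistep method, so no change of the cost or the starting values helps.

(ii) A convex cost that sees this term forces the discrete minimizer to spread each switch over a layer of width $h^{2p/(2p+2k-7)}$. Up to scaling, the shape of the layer depends only on $p+k$ (Theorem 3.4).

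Under Assumptions (A1)–(A4) below, the worst-case orders of the control error are as follows.

| index $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| implicit Euler | 1 | 1 | 2/3 | 2/5 | 2/7 |
| BDF2 | 1 | 1 | 4/5 | 4/7 | 4/9 |
| BDF3 | 1 | 1 | 6/7 | 2/3 | 6/11 |

In this class, the implicit Euler method thus suffices at index three, while at index four no multistep method does. Runge–Kutta methods are not covered by our results.

Our proofs iterate the discrete index reduction of [12, 14] and use the growth estimate of Felgenhauer [7]. The layer is identified by the optimal profile technique of $\Gamma$-convergence (cf. Braides [4]).

Section 2 introduces the problem and its discretization, and Section 3 states the assumptions and results. Section 4 contains the discrete index reduction. Theorems 3.1 and 3.4 are proved in Sections 5 and 6. Examples follow in Section 7, and three auxiliary proofs are collected in Appendix A.

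**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\nu$ for the norm of $L_\nu(0,1)$, $\|\cdot\|_{\nu,I}$ for that of $L_\nu(I)$, and $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product. Further, $\|x\|_{1,1}:=\|x\|_1+\|\dot x\|_1$. The letters $\Gamma,\gamma$ denote positive constants independent of $h$, and $h$ is always sufficiently small.

Let $h=1/N$ and $t_i=ih$. A grid function $(v_1,\dots,v_N)$ is identified with the function equal to $v_i$ on $(t_{i-1},t_i]$. Only in $\|\cdot\|_{1,1}$ is a discrete state read as the piecewise linear interpolant of $x_0,\dots,x_N$. The grid function with values $\phi(t_i)$ is denoted by $\phi^h$.

## 2. The Continuous Problem and Its Discretization

**2.1. The Continuous Problem.** We consider

$$\text{(OCP)}\qquad\text{Minimize}\quad\int_0^1f_0(t,x(t),y(t),u(t))\,dt$$

subject to

$$\dot x=A(t)x+B(t)y+C(t)u,\qquad 0=G(t)x,\qquad x(0)=x^0,\tag{2.1}$$

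and $u(t)\in U:=\{u\in\mathbb R^{n_u}\mid u_-\le u\le u_+\}$, where $u_-<u_+$ componentwise. The differential state $x(t)\in\mathbb R^{n_x}$ is absolutely continuous, the algebraic state $y(t)\in\mathbb R^{n_y}$ is integrable, and $G(t)\in\mathbb R^{n_y\times n_x}$. The running cost is

$$f_0(t,x,y,u):=\tfrac12x^\top W(t)x+w(t)^\top x+q(t)^\top y+r(t)^\top u$$

with $W$ symmetric. All coefficients are of class $C^\infty$ on an open interval containing $[0,1]$. The hidden constraints are described by

$$G_0:=G,\qquad G_{j+1}:=\dot G_j+G_jA.$$

**2.2. Multistep Discretization of Problem (OCP).** A linear multistep method is given by polynomials $\alpha(\zeta)=\sum_j\alpha_j\zeta^j$ and $\beta(\zeta)=\sum_j\beta_j\zeta^j$ with $\beta(1)\ne0$. Its order $p\ge1$ is defined by

$$\frac{\alpha(\zeta)}{\beta(\zeta)}=-\log\zeta-\frac{\varkappa}{p+1}(1-\zeta)^{p+1}+O\big((1-\zeta)^{p+2}\big),\qquad\varkappa\ne0,\tag{2.2}$$

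as $\zeta\to1$. With $f_i:=A(t_i)x_i+B(t_i)y_i+C(t_i)u_i$, the discrete problem reads

$$\text{(DOCP)}\qquad\text{Minimize}\quad h\sum_{i=1}^Nf_0(t_i,x_i,y_i,u_i)$$

subject to $u_i\in U$ and

$$\frac1h\sum_j\alpha_jx_{i-j}=\sum_j\beta_jf_{i-j},\qquad0=G(t_i)x_i,\qquad i=1,\dots,N.\tag{2.3}$$

Quantities with index $i\le0$ are given starting values.

The BDF method of order $p$ has $\beta=1$, $\varkappa=1$ and

$$\alpha(\zeta)=(1-\zeta)\pi(\zeta),\qquad\pi(\zeta):=\sum_{l=1}^p\frac{(1-\zeta)^{l-1}}l.$$

For $p=1$ this is the implicit Euler method. We use the classical fact that, for $p\le6$, the polynomial $\pi$ has no zero in the closed unit disc (cf. [9, Section III.3]).

## 3. Assumptions and Main Results

The first two assumptions concern the DAE. Conditions on the coefficients are understood on their whole interval of definition.

**(A1)** The DAE has Hessenberg form of index $k\ge2$. That is, there are constant subspaces $\{0\}=X_0\subset X_1\subset\dots\subset X_{k-1}=\mathbb R^{n_x}$ with

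$$\operatorname{im}B\subset X_1,\qquad AX_j\subset X_{j+1}\quad(j\le k-2),\qquad GX_{k-2}=\{0\},$$

and $S:=GA^{k-2}B$ is non-singular.

**(A2)** $G_jC=0$ for $0\le j\le k-3$, and $G_j(0)x^0=0$ for $0\le j\le k-2$.

By (A1) and induction, $G_j$ vanishes on $X_{k-2-j}$ and equals $GA^j$ on $X_{k-1-j}$. Hence $G_jB=0$ for $j\le k-3$, and $G_{k-2}B=S$. Differentiating the constraint $k-1$ times and using (A2), we see that (2.1) is equivalent to

$$y=Yx+Zu,\qquad\dot x=\tilde Ax+\tilde Cu,\qquad x(0)=x^0,\tag{3.1}$$

where

$$Y:=-S^{-1}G_{k-1},\quad Z:=-S^{-1}G_{k-2}C,\quad\tilde A:=A+BY,\quad\tilde C:=C+BZ.$$

Thus every integrable control has a unique state $x[u]$, and no derivative of $u$ occurs. We denote the linear part of $u\mapsto x[u]$ by $L$.

The results depend on the matrix $F$ and, for $k\geq4$, the integer $m$ given by

$$F:=S^{-1}\dot GC,\qquad m:=p+k-4.$$

Near a jump $\tau$ of a piecewise constant control $\hat u$ we write $\hat u(t)=\hat u(\tau)+\Delta_\tau\operatorname{sgn}(t-\tau)$, so that $\Delta_\tau$ is half the jump. The error of a discrete triple is

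$$\operatorname{err}(x,y,u):=\|x-\hat x\|_1+\|y-\hat y\|_1+\|u-\hat u\|_1.$$

**Theorem 3.1.** *Let (A1) and (A2) hold with $k\ge4$. Let $(\hat x,\hat y,\hat u)$ be feasible for (OCP), with $\hat u$ piecewise constant, and let $F(\tau)\Delta_\tau\ne0$ at one of its finitely many jumps $\tau\in(0,1)$. Consider any linear multistep method of order $p$, with arbitrary starting values.*

(i) *Every feasible point of (DOCP) satisfies*

$$\operatorname{err}(x,y,u)\ge\gamma\,h^{p/(p+k-3)}.$$

(ii) *Let $\frac p{m+1}\le\theta<1$ and $\Lambda>0$. Every feasible point with $\|u-\hat u\|_1\le\Lambda h^\theta$ satisfies $\operatorname{err}(x,y,u)\ge\gamma h^{p-m\theta}$, where $\gamma$ also depends on $\theta$ and $\Lambda$.*

**Remark 3.2.** The exponent in (i) is less than one for every $p$. Up to a constant factor and a term $O(h)$, the error measure in [14, Theorem 3.4] dominates $\operatorname{err}$, so the analogue of that theorem fails.

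Differentiating $G\hat x=0$ twice shows that $G\ddot{\hat x}$ jumps by $-4SF\Delta_\tau$ at $\tau$. The hypothesis therefore says that the switch changes the normal acceleration. It does not hold if $G$ is constant or if $\operatorname{im}C\subset X_{k-2}$.

We now turn to minimizers. For a solution $(\hat x,\hat y,\hat u)$ of (OCP), define the switching function $\sigma\in C^1$ by

$$\sigma:=r+Z^\top q+\tilde C^\top\lambda,\qquad-\dot\lambda=\tilde A^\top\lambda+W\hat x+w+Y^\top q,\qquad\lambda(1)=0.$$

It is the gradient of the reduced cost:

$$\langle\sigma,v\rangle=\langle W\hat x+w,Lv\rangle+\langle q,YLv+Zv\rangle+\langle r,v\rangle.\tag{3.2}$$

**(A3)** Every zero of a component $\sigma_j$ in $[0,1]$ is simple, lies in $(0,1)$, and is not a zero of another component.

**(A4)** $W(t)$ is positive semidefinite. If $k\ge5$, then $W,w,q$ vanish near $t=0$ and near $t=1$.

By (A3) and the minimum principle, $\hat u$ is bang-bang and switches exactly on the finite set $\Sigma$ of these zeros. Moreover, there is $\eta>0$ such that every admissible control satisfies (cf. [7, Lemma 3.3])

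$$\langle\sigma,u-\hat u\rangle=\sum_j\int_0^1|\sigma_j||u_j-\hat u_j|\,dt\ge\eta\|u-\hat u\|_1^2.\tag{3.3}$$

Indeed, $\{|\sigma_j|<s\}$ has measure at most $\Gamma s$. Hence the sum is at least $s(\|u-\hat u\|_1-\Gamma s)$ for all $s>0$, and we maximize over $s$.

The switching layers are described by a scalar variational problem. For $a>0$, $\kappa\ge0$ and measurable $V:\mathbb R\to[-1,1]$, let

$$\Phi_{a,\kappa}(V):=a\int_{\mathbb R}|s|\,|V(s)-\operatorname{sgn}s|\,ds+\frac\kappa2\int_{\mathbb R}|V^{(m)}(s)|^2ds.$$

The second term is zero if $\kappa=0$. It is infinite if $\kappa>0$ and $V^{(m)}\notin L_2$. We call $V$ a *smooth profile* if it is smooth, odd, and equal to $\operatorname{sgn}$ outside a compact set. The next lemma is proved in Appendix A.1.

**Lemma 3.3.** *Let $m\ge1$. The functional $\Phi_{1,1}$ has a unique minimizer $V_m$, and*

$$c_m:=\int_{\mathbb R}|V_m-\operatorname{sgn}|\,ds\in(0,\infty),\qquad c_1=\tfrac34\,3^{1/3}.$$

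*The unique minimizer of $\Phi_{a,\kappa}$ is $V_m(\cdot/\omega)$ with $\omega=(\kappa/a)^{1/(2m+1)}$, read as $\operatorname{sgn}$ if $\kappa=0$. The minimum equals the infimum over smooth profiles.*

For $k\geq4$ and $\tau\in\Sigma$, set

$$a_\tau:=|\dot\sigma(\tau)^\top\Delta_\tau|,\quad b_\tau:=B(\tau)F(\tau)\Delta_\tau,\quad\kappa_\tau:=b_\tau^\top W(\tau)b_\tau,\quad\omega_\tau:=\Big(\frac{\kappa_\tau}{a_\tau}\Big)^{\frac1{2m+1}}.$$

Let $(x^c,y^c)$ solve (3.1) near $[0,1]$ for some fixed constant control $u^c\in\mathbb R^{n_u}$. We call starting values *consistent* if

$$x_0=x^0,\qquad|x_i-x^c(t_i)|\le\Gamma h^2\quad(1-p\le i<0).\tag{3.4}$$

For $u^c=\hat u(0)$ this includes the exact backward continuation of $\hat x$. For the Euler method it only says $x_0=x^0$.

**Theorem 3.4.** *Let (A1)–(A4) hold, and use the BDF method of order $p\le6$ with consistent starting values. Then (DOCP) has a solution, and any solutions $(\hat x_h,\hat y_h,\hat u_h)$ satisfy the following.*

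(i) *If $k\le3$, then*

$$\|\hat x_h-\hat x\|_{1,1}+\|\hat y_h-\hat y\|_1+\|\hat u_h-\hat u\|_1\le\Gamma h.$$

(ii) *If $k\ge4$ and $\delta:=h^{2p/(2p+2k-7)}$, then*

$$\lim_{h\to0}\frac{\|\hat u_h-\hat u\|_1}\delta=c_m\sum_{\tau\in\Sigma}|\Delta_\tau|\,\omega_\tau.\tag{3.5}$$

*For each $\tau\in\Sigma$, the functions $\hat u_h(\tau+\delta\,\cdot)$ converge weakly-$*$ on bounded intervals to $\hat u(\tau)+\Delta_\tau V_m(\cdot/\omega_\tau)$. The limit (3.5) is positive if and only if $W(\tau)b_\tau\ne0$ for some $\tau\in\Sigma$. In that case, also*

$$\|\hat x_h-\hat x\|_1+\|\hat y_h-\hat y\|_1\ge\gamma\,\delta^{1/2}.\tag{3.6}$$

The exponent of $h$ in (3.6) is below $1/2$ for every $p$. We claim only this lower bound for the states when $k\ge4$.

## 4. Discrete Index Reduction

Throughout this section, (A1) and (A2) hold. We begin with a calculus of difference operators.

Let $T$ be the shift given by $(Tv)_i=v_{i-1}$ and $(Tv)_1=0$, and let $\partial:=(\mathrm{Id}-T)/h$. Denote by $\mathcal A_0$ the families of operators $\sum_jM_j(t,h)T^j$. Here the number of terms is independent of $h$, and the matrices $M_j$ are smooth near $[0,1]\times\{0\}$ and evaluated at the nodes. Put

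$$\mathcal A_n:=\sum_{l=0}^n\mathcal A_0\partial^l,\qquad\mathcal A_{-1}:=\{0\}.$$

The identity $\partial M=M\partial+h^{-1}\big(M(t,h)-M(t-h,h)\big)T$ gives, for $n,l\ge0$,

$$\mathcal A_n\mathcal A_l\subset\mathcal A_{n+l},\qquad h\mathcal A_{n+1}\subset\mathcal A_n,\qquad\mathcal A_1=\partial\mathcal A_0+\mathcal A_0.$$

In particular, $h^p\mathcal A_p\subset h\mathcal A_1\subset\mathcal A_0$. Operators in $\mathcal A_n$ have norm $O(h^{-n})$ in every $L_\nu$.

For a smooth $M=M(t)$ we write

$$P\sim M\partial^n\quad\text{if}\quad P-M\partial^n\in\mathcal A_{n-1}+h\mathcal A_{n+1}.$$

If also $P'\sim M'\partial^l$, then $PP'\sim MM'\partial^{n+l}$. For a polynomial $Q$ we have $Q(T)\sim Q(1)\partial^0$.

Let $i_0$ be a fixed integer exceeding the stencil lengths of the finitely many operators used in a proof. Difference operators are applied to a function $\phi$ through $\phi^h$. An operator $P\in\mathcal A_n$ and its adjoint $P^*$ consist of backward and forward difference quotients of order at most $n$. Hence

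$$|(P\phi)_i|,\ |(P^*\phi)_i|\le\Gamma\max_{l\le n}\ \sup_{|t-t_i|\le i_0h}|\phi^{(l)}(t)|,\tag{4.1}$$

where $i>i_0$ for $P$ and $i\le N-i_0$ for $P^*$.

For $\tau\in(0,1)$ and a smooth $\psi$ with compactly supported derivative, let $\psi_\ell(t):=\psi((t-\tau)/\ell)$. Suppose $P\sim M\partial^n$ with $n\geq1$, $\ell\to0$ and $h/\ell\to0$. Taylor's formula and (4.1) give, uniformly on the same index ranges,

$$\ell^nP\psi_\ell=M(\tau)(\psi^{(n)})_\ell+o(1),\qquad\ell^nP^*\psi_\ell=(-1)^nM(\tau)^\top(\psi^{(n)})_\ell+o(1).\tag{4.2}$$

If $\psi$ has compact support, then $P^*\psi_\ell$ is supported within distance $O(\ell)$ of $\tau$.

Now let $\alpha$ be any polynomial satisfying (2.2) with $\beta=1$, and put $D:=h^{-1}\alpha(T)$. Then $D\sim\partial$. The commutator of $D$ with a multiplication operator is

$$[D,M]=\sum_j\alpha_j\frac{M(t-jh,h)-M(t,h)}h\,T^j.\tag{4.3}$$

Since $D$ commutes with $T$, it follows that $[D,\mathcal A_n]\subset\mathcal A_n$.

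**Lemma 4.1.** *For a smooth $M=M(t)$ we have $[D,M]=\dot M+h^pP$ with $P\sim-\varkappa\dot M\partial^p$.*

*Proof.* Let $\vartheta:=-\zeta\,d/d\zeta$. Taylor expansion in (4.3) gives

$$[D,M]-\sum_{l=1}^p\frac{h^{l-1}}{l!}M^{(l)}\,(\vartheta^l\alpha)(T)\in h^p\mathcal A_0.$$

By (2.2), $\vartheta\alpha=1+(1-\zeta)^pQ(\zeta)$ for a polynomial $Q$ with $Q(1)=-\varkappa$. So the term $l=1$ equals $\dot M+h^p\dot MQ(T)\partial^p$. For $l\ge2$, the polynomial $\vartheta^l\alpha$ is divisible by $(1-\zeta)^{p+1-l}$, and the corresponding term lies in $h^p\mathcal A_{p-1}$. ∎

**Lemma 4.2.** *There are $\mathbf Y\in Y+h^p\mathcal A_p$ and $\mathbf K=\sum_{j=0}^{k-2}D^jK_j$ with $K_j\in\mathcal A_0$ such that, for all grid functions,*

$$Dx=Ax+By+d\quad\Longrightarrow\quad D^{k-1}Gx=S\,(y-\mathbf Yx-\mathbf Kd).\tag{4.4}$$

*Moreover,*

$$\mathbf KC=Z+h^p\mathbf H,\qquad\mathbf H=\sum_{j=0}^{k-3}D^jH_j,\qquad H_j\in\mathcal A_p,\tag{4.5}$$

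*and $H_{k-3}\sim\varkappa F\partial^p$ if $k\ge3$.*

*Proof.* Define $\mathbf G_j\in\mathcal A_0$ by $\mathbf G_0:=G$ and $\mathbf G_{j+1}:=[D,\mathbf G_j]+\mathbf G_jA$. The difference equation implies

$$D\mathbf G_jx=\mathbf G_{j+1}x+\mathbf G_jBy+\mathbf G_jd.\tag{4.6}$$

We claim that, for $j\le k-2$, the operator $\mathbf G_j$ acts as $GA^j$ on $X_{k-1-j}$-valued grid functions. By (A1), it then annihilates those with values in $X_{k-2-j}$. The claim is clear for $j=0$. If it holds for $j$ and $v$ has values in $X_{k-2-j}$, then so has $Dv$. Hence $[D,\mathbf G_j]v=0$ and $\mathbf G_{j+1}v=GA^{j+1}v$, which proves the claim.

Consequently $\mathbf G_jB=0$ for $j\le k-3$, and $\mathbf G_{k-2}B=S$. Iterating (4.6) yields (4.4) with

$$\mathbf Y:=-S^{-1}\mathbf G_{k-1},\qquad\mathbf K:=-S^{-1}\sum_{j=0}^{k-2}D^{k-2-j}\mathbf G_j.$$

Lemma 4.1 and induction give $\mathbf G_j-G_j\in h^p\mathcal A_p$, and $h^{-p}(\mathbf G_1-G_1)\sim-\varkappa\dot G\partial^p$. By (A2),

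$$\mathbf KC-Z=-S^{-1}\sum_{j=1}^{k-2}D^{k-2-j}(\mathbf G_j-G_j)C.$$

We move the powers of $D$ to the left by means of $PD=DP-[D,P]$. This gives the stated forms, with $h^pH_{k-3}=-S^{-1}(\mathbf G_1-G_1)C$. ∎

For BDF methods, the discrete state splits into a regular part and a difference operator applied to the control. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.3.** *Consider the BDF method of order $p\le6$ with (3.4). For every grid control $u$, system (2.3) has a unique solution $(x_h[u],y_h[u])$. The linear parts of these two affine maps are*

$$L_h=\mathbf L+h^p\mathbf E\qquad\text{and}\qquad\mathbf YL_h+\mathbf KC.$$

*Here $\mathbf E=0$ for $k\le3$, and $\mathbf E\sim BF\partial^m$ for $k\ge4$. The operator $\mathbf L$ is causal, and for $\nu\in\{1,\infty\}$*

$$\|\mathbf Lv\|_\infty+\|\partial\mathbf Lv\|_1\le\Gamma\|v\|_1,\qquad\|\mathbf Lv-Lv\|_\nu\le\Gamma h\|v\|_\nu.\tag{4.7}$$

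*Uniformly for $U$-valued $u$,*

$$x_h[u]=x[u]^h+h^p\mathbf Eu+\varrho,\qquad|\varrho_i|\le\begin{cases}\Gamma h,&i>i_0,\\ \Gamma(h+h^{4-k}),&i\le i_0.\end{cases}\tag{4.8}$$

**Lemma 4.4.** *In the setting of Lemma 4.3, let $k\le3$ and let (A3) hold. If $u$ is $U$-valued and $\|u-\hat u\|_1=O(h)$, then $\|x_h[u]-\hat x\|_{1,1}+\|y_h[u]-\hat y\|_1=O(h)$.*

## 5. Distance to the Discrete Feasible Set

*Proof of Theorem 3.1.* We start with (ii). The first step removes $\beta$ up to a negligible remainder.

Fix an integer $n\ge p+2$ with $n(1-\theta)\ge k-1$. Since $\beta(1)\ne0$, there are polynomials $\tilde\beta,Q$ with $\tilde\beta\beta=1+(1-\zeta)^nQ$. The polynomial $\tilde\beta\alpha$ satisfies (2.2) with denominator $1$ and the same $p$ and $\varkappa$. So Lemma 4.2 applies to $D:=h^{-1}(\tilde\beta\alpha)(T)$.

Let $(x,y,u)$ be feasible, and abbreviate $\operatorname{err}:=\operatorname{err}(x,y,u)$. Applying $\tilde\beta(T)$ to (2.3) shows that $d:=Dx-Ax-By$ equals $Cu+h^nQ(T)\partial^nf$, except at a bounded number of initial indices. Since $Gx=0$, formulas (4.4) and (4.5) give

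$$h^p\mathbf Hu=(y-\mathbf Yx-Zu)-h^n\mathbf KQ(T)\partial^nf\qquad\text{for }i>i_0.\tag{5.1}$$

We have $\hat y=Y\hat x+Z\hat u$ and $\mathbf Y-Y\in h\mathcal A_1$, and $\hat x,\hat y,\hat u$ have bounded variation. Therefore

$$\|y-\mathbf Yx-Zu\|_1\le\Gamma(\operatorname{err}+h),\qquad\|f\|_1\le\Gamma(1+\operatorname{err}).$$

As $F(\tau)\Delta_\tau\ne0$, we can choose $\psi\in C_c^\infty(\mathbb R;\mathbb R^{n_y})$ with

$$2(-1)^m\varkappa\,\psi^{(m)}(0)^\top F(\tau)\Delta_\tau=3.$$

Put $\Gamma_1:=1+\sup|\varkappa F(\tau)^\top\psi^{(m+1)}|$ and $\ell:=(1+\Gamma_1\Lambda)h^\theta$. We test (5.1) with $\psi_\ell^h$. By (4.1), the last term contributes at most $\Gamma h^n\ell^{2-k-n}\|f\|_1$. This is at most $\Gamma h\|f\|_1$ by the choice of $n$. Thus

$$h^p|\langle\mathbf H^*\psi_\ell,u\rangle|\le\Gamma(\operatorname{err}+h).\tag{5.2}$$

On the other hand, $\mathbf H\sim\varkappa F\partial^{m+1}$. By (4.2) we have $\|\ell^{m+1}\mathbf H^*\psi_\ell\|_\infty\le\Gamma_1$ and

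$$\ell^m\langle\mathbf H^*\psi_\ell,\hat u\rangle\to(-1)^{m+1}\varkappa\int_{\mathbb R}\psi^{(m+1)}(s)^\top F(\tau)\big(\hat u(\tau)+\Delta_\tau\operatorname{sgn}s\big)\,ds=3.$$

Hence $\ell^m\langle\mathbf H^*\psi_\ell,u\rangle\ge2-\Gamma_1\ell^{-1}\|u-\hat u\|_1\ge1$. With (5.2) we obtain $\operatorname{err}+h\ge\gamma h^{p-m\theta}$. Since $p-m\theta\le p/(m+1)<1$, the term $h$ can be absorbed. This proves (ii).

For (i), take $\theta=p/(m+1)$ and $\Lambda=1$. Either $\|u-\hat u\|_1>h^\theta$, or (ii) applies with $p-m\theta=\theta$. ∎

## 6. Error Estimates for Discrete Solutions

In this section, the hypotheses of Theorem 3.4 hold. By Lemma 4.3, (DOCP) is the minimization of a continuous convex function $\mathcal J_h$ of the control over $U^N$. Hence a solution exists.

Let $\delta:=h$ for $k\le3$, let $\delta$ be as in Theorem 3.4 for $k\ge4$, and put $\varepsilon:=h+\delta^{3/2}$. Then

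$$\varepsilon\le2h\quad(k\le4),\qquad\qquad h^p=\delta^{m+1/2}\ \text{ and }\ \varepsilon=o(\delta)\quad(k\ge4).$$

The state $\hat x$ is Lipschitz and piecewise smooth. We remove its kinks by setting

$$\tilde x(t):=\hat x(t)+\sum_{\tau\in\Sigma}\chi\Big(\frac{t-\tau}\delta\Big)\big(\hat x(\tau)-\hat x(t)\big),$$

where $\chi\in C_c^\infty(\mathbb R)$ equals one near zero. Then

$$\|\tilde x-\hat x\|_\nu\le\Gamma\delta^{1+1/\nu},\qquad\|\tilde x^{(l)}\|_\infty\le\Gamma\delta^{1-l}\quad\text{for each fixed }l\ge1.$$

We write $z[u]:=x_h[u]-\tilde x^h$ and $\|v\|_{W,I}^2:=h\sum_{t_i\in I}v_i^\top W(t_i)v_i$. The index $I$ is omitted for $I=(0,1]$.

**Lemma 6.1.** *There is a grid function $\sigma_h$ such that, up to a term independent of $u$,*

$$\mathcal J_h(u)=\tfrac12\|z[u]\|_W^2+\langle\sigma_h,u\rangle.$$

*It satisfies $|\sigma_h-\sigma|\le\Gamma\varepsilon$ on $(0,t_{N-i_0}]$, and on all of $(0,1]$ if $k\ge5$.*

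*Proof.* Let $\phi:=W\tilde x+w$. Expanding the cost around $\tilde x^h$ and using Lemma 4.3 and (4.5) gives the representation, with

$$\begin{aligned}\langle\sigma_h,v\rangle={}&\Big[\langle\phi^h,\mathbf Lv\rangle+\langle q^h,\mathbf Y\mathbf Lv+Zv\rangle+\langle r^h,v\rangle\Big]\\&+\big\langle h^p\mathbf E^*\phi+h^p(\mathbf Y\mathbf E+\mathbf H)^*q,\ v\big\rangle.\end{aligned}$$

By (3.2), (4.7) and $\mathbf Y-Y\in h\mathcal A_1$, the bracket differs from $\langle\sigma,v\rangle$ by at most $\Gamma(h+\delta^2)\|v\|_1$.

Consider the function in the second line at an index $i\le N-i_0$. By (4.1) it is $O(h^p)$ if $k\le3$, and $O(h^p\delta^{1-m})=O(\delta^{3/2})$ if $k\ge4$. For $k\ge5$ it vanishes at the remaining indices, by (A4). Taking $v$ supported in a single cell completes the proof. ∎

Next, we construct a comparison control $\bar u$. For $k\le3$ let $\bar u:=\hat u^h$. For $k\ge4$ choose smooth profiles $\bar V_\tau$, $\tau\in\Sigma$, and let $\bar u$ consist of the nodal values of the smooth admissible control

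$$\hat u(t)+\sum_{\tau\in\Sigma}\Delta_\tau\,(\bar V_\tau-\operatorname{sgn})\Big(\frac{t-\tau}\delta\Big).$$

Each $\bar V_\tau-\operatorname{sgn}$ has integral zero. By the variation of constants formula, $x[\bar u]-\hat x$ is therefore $O(\delta)$ within distance $O(\delta)$ of $\Sigma$, and $O(h+\delta^2)$ elsewhere. Thus, for all $k$,

$$\|\bar u-\hat u\|_1\le\Gamma\delta,\qquad\|x[\bar u]-\tilde x\|_2\le\Gamma\varepsilon.\tag{6.1}$$

For $k\ge4$, formula (4.2) gives $h^p\mathbf E\bar u=\delta^{1/2}\big(b_\tau(\bar V_\tau^{(m)})_\delta+o(1)\big)$ within distance $O(\delta)$ of $\tau$. At all other indices $i>i_0$ we have $h^p\mathbf E\bar u=O(h^p)$. With $\Phi_\tau:=\Phi_{a_\tau,\kappa_\tau}$ it follows that

$$\bar{\mathcal E}_h:=\langle\sigma,\bar u-\hat u\rangle+\tfrac12\|h^p\mathbf E\bar u\|_{W,(t_{i_0},1]}^2=\begin{cases}O(\delta^2),&k\le3,\\ \delta^2\big(\sum_\tau\Phi_\tau(\bar V_\tau)+o(1)\big),&k\ge4.\end{cases}\tag{6.2}$$

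For $k\le4$, layers at $t=0$ and $t=1$ may contribute much more than $\delta^2$ to the cost. The following lemma separates them from the switches.

**Lemma 6.2.** *There are intervals $I=I_h$ containing a fixed neighbourhood of $\Sigma$, with $\|\hat u_h-\hat u\|_{1,(0,1]\setminus I}\le\Gamma h$, such that*

$$\mathcal E_h:=\int_I\sigma^\top(\hat u_h-\hat u)\,dt+\tfrac12\|z[\hat u_h]\|_{W,I}^2\le\Gamma\delta^2.$$

*Moreover, $\|\hat u_h-\hat u\|_1\le\Gamma\delta$. If $k\ge4$, then*

$$\limsup_{h\to0}\delta^{-2}\mathcal E_h\le\sum_{\tau\in\Sigma}\min\Phi_\tau.\tag{6.3}$$

*Proof. Step 1: choice of $I$.* For $k\ge5$ take $I=(0,1]$.

Let $k\le4$, so that $h^p\mathbf E\in h\mathcal A_1\subset\mathcal A_0$. Let $u'$ equal $\hat u^h$ for $i\le N-i_0$ and $\hat u_h$ at the remaining indices. In (4.8), the terms $h^p\mathbf Eu'$ and $\varrho$ are $O(1)$ at a bounded number of indices and $O(h)$ at all others. Also $\|x[u']-\tilde x\|_2\le\Gamma h$. Hence $\|z[u']\|_W^2\le\Gamma h$. Now $\mathcal J_h(\hat u_h)\le\mathcal J_h(u')$, Lemma 6.1 and (A4) give

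$$\langle\sigma,\hat u_h-\hat u\rangle\le\Gamma h.$$

Fix $\rho\in(0,\frac14)$ with $\Sigma\subset(2\rho,1-2\rho)$. On $[0,2\rho]\cup[1-2\rho,1]$ all $|\sigma_j|$ are bounded away from zero. By the identity in (3.3), $\hat u_h-\hat u$ has $L_1$-norm $O(h)$ there.

Each of the intervals $[\rho,2\rho]$ and $[1-2\rho,1-\rho]$ contains at least $\gamma/h$ disjoint blocks of $2i_0+1$ consecutive cells. By averaging, we find one block in each, with central indices $i_1$ and $i_2$, such that

$$|(\hat u_h)_i-\hat u(t_i)|\le\Gamma h\qquad\text{if }|i-i_1|\le i_0\text{ or }|i-i_2|\le i_0.\tag{6.4}$$

We take $I:=(t_{i_1},t_{i_2}]$. This interval does not depend on the profiles $\bar V_\tau$.

*Step 2: comparison.* Let $\check u$ equal $\bar u$ on $I$ and $\hat u_h$ outside $I$, and put $v:=\hat u_h-\check u$. Then $\|\check u-\bar u\|_1\le\Gamma h$. Moreover, $h^p\mathbf E(\check u-\bar u)=O(h)$ on $I$. This follows from (6.4) if $k\le4$ and is trivial otherwise. Hence (4.8) and (6.1) give

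$$\|z[\check u]-h^p\mathbf E\bar u\|_{W,I}\le\Gamma\varepsilon.\tag{6.5}$$

The first $i_0$ nodes do not contribute here: they lie outside $I$ if $k\le4$, and $W$ vanishes there if $k\ge5$.

For $k\le4$ we must also compare the costs outside $I$. We have $z[\hat u_h]=z[\check u]+L_hv$, and $L_hv=0$ to the left of $I$ by causality. On $I_+:=(t_{i_2},1]$, estimates (4.7) and (6.4) give $|L_hv|\le\Gamma(\|v\|_1+h)$. Furthermore, each term in

$$z[\check u]=(x[\check u]-\tilde x)^h+h^p\mathbf E\bar u+h^p\mathbf E(\check u-\bar u)+\varrho$$

is $O(h)$ in $L_1(I_+)$. Since $W$ is positive semidefinite,

$$\tfrac12\|z[\hat u_h]\|_{W,I_+}^2\ge\tfrac12\|z[\check u]\|_{W,I_+}^2-\Gamma h(\|v\|_1+h).$$

For every $k$, the inequality $\mathcal J_h(\hat u_h)\le\mathcal J_h(\check u)$, Lemma 6.1 and (6.5) now yield

$$\langle\sigma,v\rangle+\tfrac12\|z[\hat u_h]\|_{W,I}^2\le\tfrac12\big(\|h^p\mathbf E\bar u\|_{W,I}+\Gamma\varepsilon\big)^2+\Gamma\varepsilon(\|v\|_1+h).$$

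We add $\langle\sigma,\bar u-\hat u\rangle$ and use (6.1) and (6.2). We also apply (3.3) to the control equal to $\hat u_h$ on $I$ and to $\hat u$ elsewhere. The result is

$$\eta\|\hat u_h-\hat u\|_{1,I}^2\le\mathcal E_h\le\bar{\mathcal E}_h+\Gamma\varepsilon\big(\|\hat u_h-\hat u\|_{1,I}+\delta\big).$$

Since $\bar{\mathcal E}_h=O(\delta^2)$ and $\varepsilon\le2\delta$, this implies $\|\hat u_h-\hat u\|_1\le\Gamma\delta$ and $\mathcal E_h\le\Gamma\delta^2$.

For $k\ge4$ we have $\varepsilon=o(\delta)$, so $\limsup\delta^{-2}\mathcal E_h\le\sum_\tau\Phi_\tau(\bar V_\tau)$. The profiles were arbitrary, and Lemma 3.3 gives (6.3). ∎

*Proof of Theorem 3.4.* Part (i) follows from Lemmas 6.2 and 4.4.

Let $k\ge4$. From any sequence $h\to0$ we extract a subsequence along which $\hat u_h(\tau+\delta\,\cdot)$ converges weakly-$*$ on bounded intervals, for all $\tau\in\Sigma$. If $\sigma_j(\tau)\ne0$, the bound on $\mathcal E_h$ shows that the $j$-th component of $\hat u_h-\hat u$ has $L_1$-norm $O(\delta^2)$ near $\tau$. So the limit has the form $\hat u(\tau)+\Delta_\tau V^\tau$ with $|V^\tau|\le1$.

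Fix $R>0$ and let $I_\tau:=(\tau-R\delta,\tau+R\delta)$. These intervals are disjoint and contained in $I$. All components contribute non-negatively to $\sigma^\top(\hat u_h-\hat u)$. Keeping only the switching component, we get

$$\liminf\delta^{-2}\int_{I_\tau}\sigma^\top(\hat u_h-\hat u)\,dt\ge a_\tau\int_{-R}^R|s|\,|V^\tau-\operatorname{sgn}|\,ds.\tag{6.6}$$

For the quadratic term, take $\varphi\in C_c^\infty(-R,R)$ and $\psi:=b_\tau\varphi$. By (A4),

$$\tfrac12\|z[\hat u_h]\|_{W,I_\tau}^2\ge\delta^{1/2}\langle\psi_\delta^h,Wz[\hat u_h]\rangle-\tfrac\delta2\|\psi_\delta^h\|_W^2.$$

On $I_\tau$ we have $z[\hat u_h]=h^p\mathbf E\hat u_h+O(\delta)$, by (4.8) and Lemma 6.2. Hence the first term on the right equals $\delta^{m+1}\langle(W\mathbf E)^*\psi_\delta,\hat u_h\rangle+O(\delta^{5/2})$. Since $W\mathbf E\sim WBF\partial^m$, formula (4.2) gives

$$\liminf\frac{\|z[\hat u_h]\|_{W,I_\tau}^2}{2\delta^2}\ge\kappa_\tau\int_{\mathbb R}\Big((-1)^m\varphi^{(m)}V^\tau-\tfrac12\varphi^2\Big)ds.\tag{6.7}$$

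The supremum of the right-hand side over all test functions is the second term of $\Phi_\tau(V^\tau)$.

We sum (6.6) and (6.7) over $\tau$, with a separate $\varphi$ for each $\tau$. Taking the supremum over $R$ and the test functions and using (6.3), we obtain

$$\sum_\tau\Phi_\tau(V^\tau)\le\sum_\tau\min\Phi_\tau.$$

By Lemma 3.3, $V^\tau=V_m(\cdot/\omega_\tau)$. The limit does not depend on the subsequence, so the whole family converges.

It remains to compute the $L_1$-error. Let $j$ be the component that switches at $\tau$. On each side of $\tau$, the difference $\hat u_{h,j}-\hat u_j$ has a fixed sign. Weak-$*$ convergence therefore gives

$$\delta^{-1}\int_{I_\tau}|\hat u_{h,j}-\hat u_j|\,dt\to|\Delta_\tau|\int_{-R}^R|V^\tau-\operatorname{sgn}|\,ds.$$

For any $j$, we have $|\sigma_j|\ge\gamma R\delta$ outside those $I_\tau$ for which $\sigma_j(\tau)=0$, with $\gamma$ independent of $R$. On this part of $I$, the $j$-th component contributes at most $\mathcal E_h/(\gamma R\delta)\le\Gamma\delta/R$. The contribution from outside $I$ is $O(h)=o(\delta)$. Letting $R\to\infty$ proves (3.5).

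Finally, $\kappa_\tau>0$ is equivalent to $W(\tau)b_\tau\ne0$, and it implies $F(\tau)\Delta_\tau\ne0$. In that case Theorem 3.1(ii) with $\theta=2p/(2m+1)$ gives $\operatorname{err}\ge\gamma\delta^{1/2}$. As the control error is $O(\delta)$, estimate (3.6) follows. ∎

## 7. Examples

All examples use the same DAE. For $k\ge4$, let $x=(\xi_1,\dots,\xi_k)$, $x(0)=0$, $U=[-1,1]$ and

$$\begin{aligned}&\dot\xi_1=y,\qquad\dot\xi_j=\xi_{j-1}\quad(2\le j\le k-2),\\&\dot\xi_{k-1}=\xi_{k-2}+\xi_k+tu,\qquad\dot\xi_k=u,\qquad0=\xi_{k-1}-t\xi_k.\end{aligned}$$

For $j\le k-2$, let $X_j$ be spanned by the first $j$ unit vectors. We have $GC=0$ and $G_jx=\xi_{k-1-j}$ for $1\le j\le k-2$. So (A1) and (A2) hold, with $S=1$ and $F=-1$. Every solution satisfies $\xi_1=y=0$.

We use the BDF method with zero starting values, which are consistent for $u^c=0$. Here $[D,t]=\mathrm{Id}-h^p\partial^p$ holds exactly. Applying $D$ to the constraint gives $\xi_{k-2}=-h^p\partial^p\xi_k$, and thus

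$$\xi_1=-h^p\partial^pD^{k-4}u,\qquad y=-h^p\partial^pD^{k-3}u.\tag{7.1}$$

**Example 7.1 (the orders are attained).** Let

$$f_0=\tfrac12\mu(t)\xi_1^2+(\tfrac12-t)u,$$

where $\mu\ge0$ is smooth and $\mu(\frac12)=1$. If $k\ge5$, let $\mu$ vanish near $0$ and $1$. Then $\sigma=\frac12-t$, $\hat u=\operatorname{sgn}(t-\frac12)$ and $\Delta_\tau=a_\tau=\kappa_\tau=1$. Theorem 3.4 gives

$$\|\hat u_h-\hat u\|_1=(c_m+o(1))\,h^{2p/(2p+2k-7)}.$$

For $k=4$, $p=1$ and $\mu\equiv1$, the discrete cost is

$$\mathcal J_h(u)=h\sum_{i=1}^N\Big[\tfrac12(u_i-u_{i-1})^2+(\tfrac12-t_i)u_i\Big],\qquad u_0:=0,\tag{7.2}$$

and the control error is asymptotic to $\frac34\,3^{1/3}h^{2/3}$.

The exponent of Theorem 3.1(i) is attained by feasible points. Extend $\hat u$ by zero to $t<0$, and smooth its jumps on $[0,\ell]$ and $[\frac12,\frac12+\ell]$. By (7.1), $\|y\|_1=O(h^p\ell^{-m})$, and hence $\operatorname{err}=O(\ell+h^p\ell^{-m})$. Now take $\ell=h^{p/(m+1)}$.

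**Example 7.2 (convexity cannot be dropped).** Take $k=4$, $p=1$ and $\mu\equiv-1$ in Example 7.1. The continuous cost is unchanged on the feasible set. Its second variation vanishes there, so (A3) and the analogue of the second order condition of [14] hold.

In (7.2), however, the squares now have a negative sign. If grid controls converge to $\hat u$ in $L_1$, their costs tend to $-\frac14$. The costs of $u_i=(-1)^i$ tend to $-2$. Hence no sequence of global discrete minimizers converges to $\hat u$.

**Example 7.3 (the end point condition cannot be dropped).** Take $k=5$, $p=1$ and the convex cost

$$f_0=\tfrac12(\xi_1+\xi_5)^2+\tfrac34(y+u).$$

Since $|\xi_5(t)|\le t$, we have $\sigma(t)=\frac34+\int_t^1\xi_5\,ds\ge\frac14$. So $\hat u\equiv-1$, and (A3) holds.

In the discrete problem put $z:=\xi_1+\xi_5$. Then $\partial z=y+u$, and therefore

$$\mathcal J_h=\frac h2\sum_{i=1}^Nz_i^2+\frac34z_N.$$

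By (7.1), the map $u\mapsto z$ is lower triangular with diagonal entries $h-1/h$. The unique unconstrained minimizer is thus $u_i=0$ for $i<N$ and $u_N=3/(4-4h^2)$. It is admissible for $h\le\frac12$. Consequently $\|\hat u_h-\hat u\|_1\to1$.

## Appendix A. Proofs

**A.1. Proof of Lemma 3.3.** For $|V|\le1$ we have $|s||V-\operatorname{sgn}s|=s(\operatorname{sgn}s-V)$. So the first term of $\Phi_{1,1}$ is affine, and both terms are weakly-$*$ lower semicontinuous. Smooth profiles have finite value, and hence a minimizer exists.

By strict convexity of the squared norm, two minimizers have the same $m$-th derivative. Their difference is an integrable polynomial, hence zero. As $-V_m(-\,\cdot)$ is also a minimizer, $V_m$ is odd. The constant $c_m$ is finite because $\Phi_{1,1}(V_m)<\infty$, and positive because $V_m$ is continuous.

On each half-line, $V_m-\operatorname{sgn}$ and its $m$-th derivative lie in $L_2$, and therefore so do the intermediate derivatives. Let $\chi\in C_c^\infty(\mathbb R;[0,1])$ be even and equal to one near zero. Then

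$$\Phi_{1,1}\big(\operatorname{sgn}+\chi(\cdot/R)(V_m-\operatorname{sgn})\big)\to\Phi_{1,1}(V_m)\qquad(R\to\infty).$$

Convolution with even non-negative mollifiers now gives smooth profiles whose values approach the minimum.

For $\kappa>0$, the statements on $\Phi_{a,\kappa}$ follow from $\Phi_{a,\kappa}(V(\cdot/\omega))=a\omega^2\Phi_{1,1}(V)$. For $\kappa=0$, the minimizer is $\operatorname{sgn}$, and compressing any smooth profile gives values tending to zero.

For $m=1$, let $s_0:=3^{1/3}$. Put $V(s):=\frac12s_0^2s-\frac16s^3$ for $|s|\le s_0$ and $V:=\operatorname{sgn}$ otherwise. This function is $C^1$ and monotone. The gradient $-s-V''$ of $\Phi_{1,1}$ vanishes for $|s|<s_0$, is negative for $s>s_0$, and is positive for $s<-s_0$. By convexity, $V=V_1$. Integration gives $c_1=2(s_0-\frac5{24}s_0^4)=\frac34s_0$. ∎

**A.2. Proof of Lemma 4.3.** Put $\mathbf A:=A+B\mathbf Y\in\tilde A+h^p\mathcal A_p$.

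*Stability.* We have $D=\pi(T)\partial$. The Taylor coefficients of $1/\pi$ decay geometrically, so $\pi(T)^{-1}$ is causal and uniformly bounded in $L_1$ and $L_\infty$. If $(D-\mathbf A)z=d$, then $\partial z=\pi(T)^{-1}(\mathbf Az+d)$. Hence $|z_i|\le\Gamma h\sum_{j\le i}(|z_j|+|d_j|)$. By the discrete Gronwall lemma, $D-\mathbf A$ has a causal inverse and

$$\|z\|_\infty+\|\partial z\|_1\le\Gamma\|d\|_1.\tag{A.1}$$

Moreover, $(D-\mathbf A)^{-1}\partial=\big(\mathrm{Id}+(D-\mathbf A)^{-1}\mathbf A\big)\pi(T)^{-1}$. Since $\mathcal A_1=\partial\mathcal A_0+\mathcal A_0$, we conclude that

$$(D-\mathbf A)^{-1}P\ \text{ is uniformly bounded in }L_1\text{ and }L_\infty\text{ for each }P\in\mathcal A_1.\tag{A.2}$$

As $D$ is invertible, Lemma 4.2 shows that the system $Dx=Ax+By+d$, $Gx=0$ is equivalent to

$$y=\mathbf Yx+\mathbf Kd,\qquad(D-\mathbf A)x=(\mathrm{Id}+B\mathbf K)d.\tag{A.3}$$

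Starting values only add a fixed term to $d=Cu$. This proves unique solvability of (2.3) and the formula for the linear part of $y_h$.

*Splitting.* Every $Q=\sum_{j=0}^nD^jQ_j$ with $Q_j\in\mathcal A_l$ can be written as

$$Q=(D-\mathbf A)\sum_{j<n}D^jE_j+\mathbf R,\qquad E_j,\mathbf R\in\mathcal A_l,$$

with $E_{n-1}=Q_n$ if $n\ge1$. This follows by induction on $n$, because $Q-(D-\mathbf A)D^{n-1}Q_n$ has the same form with $n-1$ in place of $n$. We apply this division to obtain

$$B\mathbf H=(D-\mathbf A)\mathbf E+\mathbf R,\qquad\mathrm{Id}+B\mathbf K=(D-\mathbf A)\mathbf E'+\mathbf R',$$

with $\mathbf R\in\mathcal A_p$, $\mathbf E'\in\mathcal A_{k-3}$ and $\mathbf R'\in\mathcal A_0$. For $k\le3$ we have $\mathbf E=0$. For $k\ge4$ we have $\mathbf E-D^{k-4}BH_{k-3}\in\mathcal A_{m-1}$, so $\mathbf E\sim BF\partial^m$. By (4.5) and (A.3),

$$L_h=\mathbf L+h^p\mathbf E,\qquad\mathbf L:=(D-\mathbf A)^{-1}(\tilde C+h^p\mathbf R).$$

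The first estimate in (4.7) follows from (A.1).

*Consistency.* Let $z:=(Lv)^h$. Integrating the differential equation for $Lv$ over each cell gives $\partial z=\tilde Az+\tilde Cv+\varrho'$, where

$$\|\varrho'\|_\nu+\|z-Lv\|_\nu\le\Gamma h\|v\|_\nu,\qquad\|z\|_\nu+\|\partial z\|_\nu\le\Gamma\|v\|_\nu.$$

Therefore

$$(D-\mathbf A)(\mathbf Lv-z)=h^p\mathbf Rv+(\mathbf A-\tilde A)z-(\pi(T)-\mathrm{Id})\partial z-\varrho'.$$

The operators $h^p\mathbf R$, $\mathbf A-\tilde A$ and $\pi(T)-\mathrm{Id}$ belong to $h\mathcal A_1$. So (A.2) gives the second estimate in (4.7).

*Starting values.* The grid function $e:=x_h[u]-(x^c)^h$ satisfies $Ge=0$ and

$$De=Ae+B\big(y_h[u]-(y^c)^h\big)+C(u-u^c)+d.\tag{A.4}$$

Here $d$ is the sum of two terms. One is the truncation error, which is $h^p$ times a smooth function of $(t,h)$. The other comes from (3.4); it is $O(h)$ and supported in $i\le p$. By (A.3) and $x[u]=x^c+L(u-u^c)$, identity (4.8) holds with

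$$\varrho=\Big[\mathbf L(u-u^c)-\big(L(u-u^c)\big)^h+(D-\mathbf A)^{-1}\mathbf R'd\Big]+\Big[\mathbf E'd-h^p\mathbf Eu^c\Big].$$

The first bracket is $O(h)$ by (4.7) and (A.1). The second is $O(h^p)$ for $i>i_0$ by (4.1). At every index it is $O(h^{4-k})$, because $\mathbf E'\in\mathcal A_{k-3}$ and, for $k\geq4$, $\mathbf E\in\mathcal A_m$. ∎

**A.3. Proof of Lemma 4.4.** We use $e$ and $d$ from (A.4). By (4.8), $\|x_h[u]-\hat x\|_\infty\le\Gamma h$. Both $e$ and $u-u^c$ are within $O(h)$ in $L_1$ of fixed functions of bounded variation. Together with the form of $d$, this gives

$$\|\partial e\|_1+\|\partial(u-u^c)\|_1\le\Gamma,\qquad\|d\|_1+\|\partial d\|_1\le\Gamma h.$$

By (A.3), (4.5) and (3.1),

$$\begin{aligned}y_h[u]-(y^c)^h&=\mathbf Ye+(Z+h^p\mathbf H)(u-u^c)+\mathbf Kd,\\ \hat y-y^c&=Y(\hat x-x^c)+Z(\hat u-u^c).\end{aligned}$$

Since $k\le3$, the operators $\mathbf Y-Y$ and $h^p\mathbf H$ lie in $h\mathcal A_1$, and $\mathbf K\in\mathcal A_1$. Subtracting the two identities yields $\|y_h[u]-\hat y\|_1\le\Gamma h$.

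Finally, let $g:=(\dot{\hat x}-\dot x^c)^h$, with $\dot{\hat x}$ given by (3.1). Then $\|\partial g\|_1\le\Gamma$, and (A.4) gives $\|De-g\|_1\le\Gamma h$. Hence

$$\partial e-g=\pi(T)^{-1}\big(De-g-(\pi(T)-\mathrm{Id})g\big)$$

is $O(h)$ in $L_1$. Because $x_0=x^c(0)$, the slopes of the interpolated state are $\partial e+(\dot x^c)^h+O(h)$. They are therefore within $O(h)$ of $\dot{\hat x}$ in $L_1$. ∎
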